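# When More Data Is Not Enough: The Error Floor of Transduction and Rejection on a Fixed Test Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive defenses have guarantees against an adversary that perturbs both the training inputs and the test inputs. These guarantees do not tend to zero when the training set grows and the test set stays fixed. We show that the resulting error floor is real, and we determine it. Suppose that the class has VC dimension $d$, the test set has $m$ points, and the margin is $2k$ times the attack budget. Then the worst-case floor is $(1+o(1))\min\{1/2,\ d/(km)\}$ as $d/k\to\infty$. It is positive for $k\le d-2$ and zero for $k\ge d+1$. Rejection improves these bounds by at most constant factors. In particular, a large test set needs a margin of only twice the budget, while an inductive learner needs a margin proportional to the VC dimension. This holds even if the learner may reject and the training attack does not depend on the test data.

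## 1 Introduction

An adversary who can alter inputs at deployment may also be able to alter the data collected for training. Transduction is one of the few techniques with general guarantees against both attacks at once. Montasser, Hanneke and Srebro [MHS21] obtain error $O(d\log n/n)$ from $n$ training and $n$ test inputs, all perturbed, when the margin is twice the budget. Palumbo et al. [PGW+22] add a rejection option, in order to exploit the factor of two in budget that Tramèr [Tra21] identified for detectors.

In practice a test batch is often far smaller than the training set. Appendix F of [PGW+22] treats $n$ training points and $m$ test points, and observes that its bound does not vanish when $m$ is fixed and $n\to\infty$.¹ It does not say whether the bound or the problem is responsible. So we ask: *with unlimited training data, how many mistakes on a fixed test set are unavoidable, and can a larger margin or rejection remove them?*

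The answer is about $2d/\gamma$ mistakes, where $\gamma$ is the ratio of margin to budget, until the error reaches chance level. Margin and test set size can therefore be traded against each other, and no fixed margin replaces transduction for all VC classes. We give a learner that attains this bound and attacks that match its leading constant. Related work is discussed in Appendix A.

¹ The bound is said there to diverge. The last change of base should produce $\log(1+n/m)$ in place of $\log(1+m/n)$. With this correction, its VC form tends to $d/m$.

## 2 Summary of Results

**Preliminary.** Labels lie in $\{0,1\}$, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. As in Theorem 2 of [PGW+22], the perturbation map satisfies $x\in\mathcal U(x)$ and $\mathcal U=\mathcal U^{-1}$. We write $\mathcal U^j$ for its $j$-fold composition and set
$$\mathrm{OPT}_{\mathcal U^j}=\inf_{h\in\mathcal H}\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U^j(x):h(z)\ne y\big].$$
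For norm balls, $\mathrm{OPT}_{\mathcal U^{2k}}=0$ means that the margin is $2k$ times the budget. Throughout, $d,k,m$ are positive integers.

Draw $(\boldsymbol x,\boldsymbol y)\sim\mathcal D^n$ and $(\tilde{\boldsymbol x},\tilde{\boldsymbol y})\sim\mathcal D^m$. A learner $\mathbb A$ sees the training labels and perturbed versions of all inputs, and it must always answer. Its risk is
$$\mathrm R_{n,m}(\mathbb A;\mathcal D)=\mathbb E\sup_{\boldsymbol z\in\mathcal U(\boldsymbol x),\ \tilde{\boldsymbol z}\in\mathcal U(\tilde{\boldsymbol x})}\ \frac1m\sum_{i=1}^m\mathbb 1\{\mathbb A(\boldsymbol z,\boldsymbol y,\tilde{\boldsymbol z})_i\ne\tilde y_i\}.$$
With rejection, the learner may also output $\perp$, which counts as a mistake only when $\tilde z_i=\tilde x_i$. Private randomness is allowed and is averaged inside the supremum. We follow the usual measurability conventions, which are automatic for countable $\mathcal X$.

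The minimax risk of a problem $(\mathcal X,\mathcal U,\mathcal H)$ and the *error floor* are
$$\mathcal E_{n,m}=\inf_{\mathbb A}\ \sup_{\mathcal D:\ \mathrm{OPT}_{\mathcal U^{2k}}=0}\mathrm R_{n,m}(\mathbb A;\mathcal D),\qquad \Phi(d,k,m)=\sup_{\substack{(\mathcal X,\mathcal U,\mathcal H)\\ \mathrm{VC}(\mathcal H)\le d}}\ \limsup_{n\to\infty}\mathcal E_{n,m}.$$
The floor with rejection is denoted $\Phi^{\rm rej}$. Clearly $\Phi^{\rm rej}\le\Phi$.

**Main Results.** Table 1 compares our bounds with earlier ones.

| Setting | Condition | Error as $n\to\infty$ |
|---|---|---|
| Clean training inputs [MHS19, Mon26, HS26] | $\mathrm{OPT}_{\mathcal U}=0$ | $0$ |
| Transduction [MHS21, PGW+22] | $\mathrm{OPT}_{\mathcal U^2}=0$ | $\le d/m$ |
| Transduction (Theorems 1, 2) | $\mathrm{OPT}_{\mathcal U^{2k}}=0$ | $(1+o(1))\min\{\frac12,\frac d{km}\}$ |
| Transduction + rejection (Theorem 3) | $\mathrm{OPT}_{\mathcal U^{2k}}=0$ | $\ge(1-o(1))\min\{\frac12,\frac d{4km}\}$ |
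| One test point (Theorems 1, 2) | $\mathrm{OPT}_{\mathcal U^{2k}}=0$ | $\frac12$ if $k\le d-2$, and $0$ if $k\ge d+1$ |

*Table 1: Worst-case error floors. Training inputs are perturbed in every row but the first. The $o(1)$ terms refer to $d/k\to\infty$ and are uniform in $m$.*

Our upper bounds use deterministic learners that never reject. Our lower bounds allow private randomness, and they also hold when $\mathcal U(x)$ is the unit ball around $x$ in the sequence space $\ell_\infty$.

## 3 Theoretical Analysis

This section states the theorems. Their proofs are in Appendix B.

**Transduction Only.**

**Theorem 1.** *Let $\mathrm{VC}(\mathcal H)\le d\le N=n+m$, let $q\ge0$ be an integer, and put*
$$\delta=\frac{km^2}{N}+\Big(\frac{eN}{d}\Big)^{d/k}\Big(\frac{km}{N}\Big)^{q+1}.\tag{1}$$
*If $\mathrm{OPT}_{\mathcal U^{2k}}=0$, then with probability at least $1-\delta$ the learner of Section 4 makes at most $q$ mistakes, simultaneously for all $\boldsymbol z\in\mathcal U(\boldsymbol x)$ and $\tilde{\boldsymbol z}\in\mathcal U(\tilde{\boldsymbol x})$. Moreover,*
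$$\Phi(d,k,m)\le\min\Big\{\frac12,\ \frac{\lfloor d/k\rfloor}{m}\Big\}.$$

This improves the earlier floor $d/m$ by a factor of $k$, and removes it once $k>d$. The next theorem shows that the improvement is essentially the best possible.

**Theorem 2.** *Let $d\ge2$ and $q=\lfloor (d-2)/k\rfloor$. Then*
$$\Phi(d,k,m)\ge\min\Big\{\frac12,\ \frac{q-\frac12\log_2(q+1)}{m}\Big\}.$$

Both proofs turn on the same quantity. Two clean samples that the adversary can make identical lie within $\mathcal U^2$ of each other. A margin of $\mathcal U^{2k}$ therefore covers a chain of $k$ such confusions. If each confusion changes $q$ labels, the class must be able to change $kq$ labels on the first sample in the chain. The VC dimension limits this number.

**Transduction + Rejection.**

**Theorem 3.** *For $d\ge2$,*
$$\Phi^{\rm rej}(d,k,m)\ge\frac12\min\Big\{1,\ \frac1m\Big\lfloor\frac{d-2}{2k}\Big\rfloor\Big\}.$$
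*Also, $\Phi^{\rm rej}(d,k,m)\ge\frac1{2m}$ whenever $k\le\frac34(d-3)$.*

Without rejection, a margin of $2d+2$ budgets removes the floor. With rejection, about $3d/2$ budgets are still necessary. So for large $d$, rejection does not deliver the factor of two that it gives with clean training inputs [Tra21].

**Rejection Only.** The adversary above sees the test data when it perturbs the training inputs. An inductive learner needs a margin of order $d$ even if the adversary does not. For a selective classifier $f$, let
$$\mathrm R_{\mathcal U,\rm rej}(f;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[f(x)\ne y\ \text{ or }\ \exists z\in\mathcal U(x):f(z)\notin\{y,\perp\}\big].$$

**Theorem 4.** *For every $k$ there is a problem with $\mathrm{VC}(\mathcal H)<24k$ that has the following property. For every $n\ge2$ and every inductive learner $\mathcal A$, some $\mathcal D$ with $\mathrm{OPT}_{\mathcal U^{2k}}=0$ satisfies*
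$$\mathbb E_{(\boldsymbol x,\boldsymbol y)\sim\mathcal D^n}\ \sup_{\boldsymbol z\in\mathcal U(\boldsymbol x)}\mathrm R_{\mathcal U,\rm rej}(\mathcal A(\boldsymbol z,\boldsymbol y);\mathcal D)\ \ge\ \frac12-\frac1{2n}.$$

Conversely, Theorem 1 with $m=1$ gives an inductive learner whose risk vanishes when $k>d$. The margin needed for induction is thus $\Theta(d)$ budgets, while two budgets suffice for transduction with $m=n$.

**Above the Threshold.** For $k>d$, Theorem 1 gives $\mathcal E_{n,1}=O(n^{-1+d/k})$. A polynomial loss relative to the usual rate $1/n$ is unavoidable at every fixed margin.

**Theorem 5.** *Fix $k>d\ge8$ and let $t=\lfloor(d-1)/7\rfloor$. There is a problem with $\mathrm{VC}(\mathcal H)\le d$ for which, without rejection, $\mathcal E_{n,1}=\Omega(n^{-1+t/k})$.*

## 4 A Defense That Ranks Explanations

The learner of [MHS21] accepts any hypothesis that robustly fits what it observes. Ours ranks the clean samples that could have produced the observation, and chooses one that is most easily confused with other samples.

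Let $N=n+m$, and let $q$ and $\delta$ be as in (1). Let $\mathcal V_0$ be the set of sequences $v=(x_i,y_i)_{i\in[N]}$ for which some $h\in\mathcal H$ equals $y_i$ on $\mathcal U^{2k}(x_i)$ for every $i$. For an $m$-element set $T\subseteq[N]$, call $v'=(x_i',y_i')_{i\in[N]}$ a *$T$-rival* of $v$ if

- $x_i'\in\mathcal U^2(x_i)$ for every $i$, and
- the set $\{i:y_i'\ne y_i\}$ is contained in $T$ and has more than $q$ elements.

With $T$ uniformly random, define
$$\mathcal V_{j+1}=\big\{v\in\mathcal V_j:\ \Pr\nolimits_T[v\text{ has a }T\text{-rival in }\mathcal V_j]>\delta\big\}.\tag{2}$$
Lemma 1 shows that $\mathcal V_k$ is empty. The *rank* of $v\in\mathcal V_0$ is the largest $j$ with $v\in\mathcal V_j$.

List the observed inputs as $z_1,\dots,z_N$, with the test inputs last. An *explanation* is a sequence $v'\in\mathcal V_0$ that has the observed training labels and satisfies $z_i\in\mathcal U(x_i')$ for all $i$. The learner picks an explanation of maximum rank and outputs its last $m$ labels. If there is no explanation, it answers arbitrarily.

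## 5 Limitations

The results are information-theoretic, and the learner is not efficient. The lower bounds use specially built classes whose ambient dimension grows with $n$, so particular classes may have lower floors. We do not decide whether the floor is positive for $k\in\{d-1,d\}$. Theorems 3 and 4 are tight only up to constant factors, and Theorem 5 only up to a constant factor in the term $d/k$ of the exponent.

# Supplementary Material

## A Related Work

With clean training inputs, every VC class is robustly learnable [MHS19], and the sample complexity is now known to be linear in $d$ [Mon26, HS26]. There is no floor in that setting. Goldwasser et al. [GKKM20] combine transduction and rejection against arbitrary test inputs, again with clean training inputs. The model with perturbed training inputs is from [MHS21]. The guarantees of [PGW+22, PGW+24] at margins below $\mathcal U^2$ apply when a certain set of hypotheses is nonempty, and [PGW+24] ensures this under $\mathrm{OPT}_{\mathcal U^2}=0$. We know of no earlier bound on the floor that improves with the margin.

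Small label-preserving changes to training inputs are a known attack on chosen test points [SHN+18] and on adversarial training [TFW+22]. Related theory studies adversaries that insert correctly labeled points [BHQS21, LPS26] or replace a fraction of the sample [HKM+22]. Our adversary may move every point, but only within $\mathcal U$.

The defense descends from one-inclusion prediction [HLW94] and its global version for robust learning [MHS22]. Ranking vertices by repeatedly removing those of low degree is standard. The new step is to bound the number of removal rounds through the margin. Finite coset geometries were used for learning lower bounds in [BCD+22], and the codes below are the classical simplex codes.

## B Proof Details

### B.1 The Upper Bound

**Lemma 1.** *The set $\mathcal V_k$ defined by (2) is empty.*

*Proof.* Suppose $v^0\in\mathcal V_k$, and put $\eta=\delta-km^2/N$. Draw independent uniform $m$-sets $T_1,\dots,T_k$. Step $j$ *succeeds* if $T_j$ is disjoint from the earlier sets and $v^{j-1}$ has a $T_j$-rival in $\mathcal V_{k-j}$. In that case let $v^j$ be such a rival, chosen as a function of $T_1,\dots,T_j$.

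The set $T_j$ meets an earlier set with probability at most $km^2/N$. So by (2), given that the earlier steps succeeded, step $j$ succeeds with probability greater than $\eta$. All $k$ steps succeed with probability greater than $\eta^k$.

On this event, let $F$ be the set of positions where the labels of $v^k$ and $v^0$ differ. The sets $T_j$ are disjoint, so $|F|\ge k(q+1)$ and $F\subseteq\bigcup_jT_j$. Also $x_i^0\in\mathcal U^{2k}(x_i^k)$ for every $i$. Hence a hypothesis $h$ witnessing $v^k\in\mathcal V_0$ has $h(x_i^0)=y_i^k$ for every $i$. Thus $F$ is determined by a labeling that $\mathcal H$ realizes on the fixed points $x_1^0,\dots,x_N^0$. By Sauer's lemma [Sau72], there are at most $(eN/d)^d$ such labelings.

A fixed set of $s$ positions lies in $\bigcup_jT_j$ with probability at most $k^s(m/N)^s$, by a union bound over the assignments of positions to sets. Apply this to a subset of size $k(q+1)$ of each possible $F$. All steps then succeed with probability at most
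$$(eN/d)^d\,(km/N)^{k(q+1)}=\eta^k,$$
a contradiction. □

*Proof of Theorem 1.* The clean sample $v$ lies in $\mathcal V_0$ almost surely, and it is an explanation under every attack. Let $j$ be its rank, and let $T_0=\{n+1,\dots,N\}$.

Suppose that some attack causes more than $q$ mistakes. The chosen explanation $v'$ has rank at least $j$. Since $z_i\in\mathcal U(x_i)\cap\mathcal U(x_i')$ for all $i$, it is a $T_0$-rival of $v$ in $\mathcal V_j$.

Because $v\notin\mathcal V_{j+1}$, it has a $T$-rival in $\mathcal V_j$ for at most a $\delta$ fraction of the sets $T$. The sets $\mathcal V_j$ are invariant under permutations of $[N]$, and the sample is exchangeable. So $T_0$ is such a set with probability at most $\delta$. This proves the first claim.

For $q=\lfloor d/k\rfloor$ we have $q+1>d/k$, so $\delta\to0$ as $n\to\infty$. Finally, always predicting the first training label has risk $2\Pr[y=0]\Pr[y=1]\le1/2$. □

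### B.2 Tools for the Lower Bounds

Each construction starts from a finite bipartite graph $G$ of girth greater than $100k$. Every ball of radius $12k$ in $G$ is then a tree whose distances agree with those of $G$. We call the two sides *worlds* and *hubs*. Each world $w$ carries a label vector $y(w)\in\mathbb F_2^M$.

Inputs are pairs $(v,i)$, where $v$ is a vertex and $i\in[M]$ is an *index*. The inputs with index $i$ form *layer $i$*. Each layer carries a graph, and $\mathcal U(x)$ is the closed neighborhood of $x$ in its layer. The distribution $\mathcal D_w$ draws $i$ uniformly and returns $((w,i),y_i(w))$.

An edge of a layer is either an edge of $G$ or a *shortcut*, which stands for a path world–hub–world. Distinct edges of one layer will always use disjoint edges of $G$. Hence every layer has girth greater than $50k$. Also, a path of length at most $2k$ in a layer expands to a geodesic of $G$ of length at most $4k$.

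We choose $w$ at random and use an attack that does not depend on the learner, so private randomness does not help. We build one finite problem for each $n$. To obtain a single problem, take their disjoint union and extend each hypothesis by $0$. A shattered set must receive the all-ones labeling, so it lies in one part, and the VC bound is preserved.

**Lemma 2.** *Let $(A_\lambda)$ be a finite family of subspaces of $\mathbb F_2^M$. There is a graph $G$ as above, with a type $\lambda$ assigned to each hub, such that:*

1. *each world is adjacent to exactly one hub of each type;*
2. *$y$ maps the neighbors of each hub of type $\lambda$ bijectively onto a coset of $A_\lambda$.*

*Proof.* Let $P$ be the free product of the groups $A_\lambda$. Their inclusions extend to a homomorphism $y:P\to\mathbb F_2^M$. A free product of finite groups is residually finite [Gru57]. So there is a homomorphism $\pi$ from $P$ to a finite group that sends no nonempty reduced word of length at most $100k$ to the identity.

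Let the worlds be the elements of the finite group $(\pi,y)(P)$, labeled by their second component. Each $A_\lambda$ embeds in this group. Let the hubs of type $\lambda$ be the left cosets of $A_\lambda$, each adjacent to its members. Both properties are immediate. A cycle of length $2\ell$ gives a reduced word of length $\ell$ that maps to the identity, so the girth exceeds $100k$. □

For an integer $1\le r\le2k$, define the *ball hypotheses*
$$h_w^r(v,i)=\begin{cases}y_i(w)&\text{if }\operatorname{dist}_G(v,w)\le2r,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Let $W$ be a set of worlds, and suppose that $\{h_w^r:w\in W\}$ shatters $p\ge3$ inputs. Then there is a world $o$ such that the vectors*
$$\{y(w):w\in W,\ \operatorname{dist}(w,o)\le2r\}$$
*shatter some $p-2$ indices. In particular, if the label vectors of any two worlds with a common hub differ in at most $q$ coordinates, then the VC dimension is at most $qr+2$.*

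*Proof.* Let the inputs be $(v_j,i_j)$ for $j\in[p]$. The all-ones labeling puts every $v_j$ within $2r$ of one world $w_0$. Every world with a nonzero labeling is within $4r$ of $w_0$, so we may work in a tree.

Order the inputs so that $\operatorname{dist}(v_1,v_2)$ is the largest pairwise distance. The four-point inequality for trees states that
$$\operatorname{dist}(w,v_j)+\operatorname{dist}(v_1,v_2)\le\max\{\operatorname{dist}(w,v_1)+\operatorname{dist}(v_j,v_2),\ \operatorname{dist}(w,v_2)+\operatorname{dist}(v_j,v_1)\}.$$
It follows that $\operatorname{dist}(w,v_j)\le\max\{\operatorname{dist}(w,v_1),\operatorname{dist}(w,v_2)\}$.

So if $h_w^r$ is $1$ on the first two inputs, it equals $y_{i_j}(w)$ on input $j$ for every $j$. The label vectors of these worlds therefore shatter $i_3,\dots,i_p$, and these indices must be distinct. Take $o=v_1$ if $v_1$ is a world, and any neighbor of $v_1$ otherwise. Distances from worlds to hubs are odd, so in both cases all these worlds are within $2r$ of $o$.

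For the last claim, each of these vectors differs from $y(o)$ in at most $qr$ coordinates. One of them differs from $y(o)$ on all $p-2$ indices. □

**Lemma 4.** *Every lower bound below also holds for unit balls in $\ell_\infty$.*

*Proof.* Let $\rho$ be the graph distance on the countable input space, taken to be infinite between components. Embed the inputs by
$$\iota(x)=\big(\max\{0,\,4k+1-\rho(x,x')\}\big)_{x'}.$$
Then $\|\iota(x)-\iota(x')\|_\infty=\min\{\rho(x,x'),4k+1\}$, so every attack remains admissible.

For $z\in\ell_\infty$, the set $\{x:\|z-\iota(x)\|_\infty\le2k\}$ has $\rho$-diameter at most $4k$. If it is nonempty, it lies in an isometric subtree of a layer, so some input $c(z)$ is within $2k$ of all its members. Replace each hypothesis $h$ by $z\mapsto h(c(z))$, with value $0$ when the set is empty. This does not increase the VC dimension. If $h$ was constant on $\mathcal U^{2k}(x)$, the new hypothesis has the same value on the whole ball of radius $2k$ around $\iota(x)$. □

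### B.3 Transduction Only

*Proof of Theorem 2.* Assume $q\ge1$, since otherwise there is nothing to prove.

**The code.** The simplex code of dimension $b+1$ lists the values of a linear functional at the nonzero points of $\mathbb F_2^{b+1}$. It has length $2^{b+1}-1$, and every nonzero word has weight $2^b$. Take the direct sum of these codes over the powers $2^b$ in the binary expansion of $q$. There are at most $\log_2(q+1)$ summands. Delete coordinates if the length exceeds $m$. The result is a linear code of length
$$L\ge\min\{m,\ 2q-\log_2(q+1)\},\qquad L\le m.$$
All its words have weight at most $q$, and no coordinate is identically zero.

**The problem.** Let $M=nm(n+m)$. For each $m$-set $T\subseteq[M]$, let $A_T$ be this code placed on the first $L$ elements of $T$. Apply Lemma 2, let every layer be a copy of $G$, and let $\mathcal H$ consist of all $h_w^k$. Lemma 3 gives $\mathrm{VC}(\mathcal H)\le qk+2\le d$. The hypothesis $h_w^k$ shows that $\mathrm{OPT}_{\mathcal U^{2k}}=0$ for $\mathcal D_w$.

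**The attack.** Draw $w$ uniformly. With probability at least $1-m(n+m)/M=1-1/n$, the test indices are distinct and absent from the training sample. Condition on such indices, and let $T$ be the set of test indices. The adversary replaces every training and test input $(w,i)$ by $(c,i)$, where $c$ is the hub of type $T$ adjacent to $w$.

The training labels are the same for all neighbors of $c$. So, given the learner's observation, $w$ is uniform among these neighbors. Each of the $L$ test labels on which the code is placed is then a fair bit. The average risk is at least $(1-1/n)L/(2m)$. □

### B.4 Transduction + Rejection

*Proof of Theorem 3.* Let $1\le L\le m$ and $M=nm(n+m)$. Apply Lemma 2 to the subspaces $A_F=\{0,\mathbf 1_F\}$ for all $L$-sets $F\subseteq[M]$. Every hub has two neighbors. To form layer $i$ from $G$, replace each hub whose type contains $i$ by a shortcut between its neighbors.

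**The attack.** Draw $w$ uniformly and condition on the indices as in B.3. Let $F$ consist of the first $L$ test indices. Let $c$ be the hub of type $F$ adjacent to $w$, and let $w_c$ be a neighbor of $c$ fixed in advance. The adversary sends $(w,i)$ to $(w_c,i)$ if $i\in F$, and to $(c,i)$ otherwise.

The two neighbors of $c$ produce the same observation. For $i\in F$, the answer $y_i(w_c)$ is wrong in the other world. Any other answer, including $\perp$, is a mistake in world $w_c$, where this input is clean. The average risk is at least $(1-1/n)L/(2m)$.

**The class.** A path of length $2k$ in a layer has length at most $4k$ in $G$. So the hypotheses $h_w^{2k}$ have the required margin. By Lemma 3 their VC dimension is at most $2kL+2$. Taking $L=\min\{m,\lfloor(d-2)/(2k)\rfloor\}$ proves the first claim, which is trivial if this number is zero.

For the second claim take $L=1$. Each world then meets exactly one shortcut in each layer. On a simple path, consecutive shortcuts are therefore separated by at least two ordinary edges. A simple path of length at most $2k$ thus has at most $(2k+2)/3$ shortcuts, and its length in $G$ is at most $(8k+2)/3$. So we may use $h_w^r$ with $r=\lceil(4k+1)/3\rceil$. The VC dimension is at most $r+2\le4k/3+3\le d$. □

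### B.5 Rejection Only

*Proof of Theorem 4.* Let $M=n^2$. For each $I\subseteq[M]$ with $1\le|I|\le n$, let $A_I$ be the space of vectors that vanish on $I$. Apply Lemma 2.

Layer $i$ keeps all worlds. It also keeps the hubs whose type contains $i$, together with their edges. At every other hub, we match the neighbors whose label vectors differ in coordinate $i$ only, join each matched pair by a shortcut, and omit the hub.

**The attack.** Draw $w$ uniformly and let $I$ be the set of training indices. The adversary sends each training input $(w,i)$ to $(c,i)$, where $c$ is the hub of type $I$ adjacent to $w$. All neighbors of $c$ produce the same perturbed sample.

Fix $j\notin I$. The shortcuts of layer $j$ pair up these neighbors. For a pair $w,w'$, the inputs $(w,j)$ and $(w',j)$ are perturbations of each other and have opposite labels. Every selective classifier incurs the robust rejection loss on at least one of them. The average risk is therefore at least $(1-n/M)/2=\frac12-\frac1{2n}$.

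**The class.** For a hub $v$ kept in layer $i$, write $y_i(v)$ for the common $i$-th label of its neighbors. For a vertex $v$ and a world $w$ at distance at most $4k$, consider the geodesic between them. Let $\sigma_i(v,w)$ count its interior hubs whose two neighbors on the geodesic have label vectors differing in coordinate $i$ only. Define
$$h_w(v,i)=\begin{cases}y_i(v)+\sigma_i(v,w)\bmod 2&\text{if }\operatorname{dist}_G(v,w)\le4k,\\0&\text{otherwise.}\end{cases}$$
Suppose $(v,i)\in\mathcal U^{2k}((w,i))$. A shortest path between these inputs in the layer expands to the geodesic in $G$. Along it, $y_i$ changes exactly at the shortcuts, and these are exactly the hubs counted by $\sigma_i$. So $h_w(v,i)=y_i(w)$, and $\mathcal D_w$ has the required margin.

**The VC dimension.** Suppose that the inputs $(v_j,i_j)$, $j\in[p]$, are shattered. All $v_j$ lie within $4k$ of one world $w_0$. The geodesics from $w_0$ to them form a tree $\tau$ with at most $4kp+1$ vertices.

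Let $w$ be a world with a nonzero labeling. It is within $8k$ of $w_0$, so we may again work in a tree. Let $o$ be the vertex of $\tau$ nearest to $w$. Put $u=o$ if $o$ is a world. Otherwise let $u$ be the neighbor of $o$ toward $w$. Every geodesic from some $v_j$ to $w$ passes through $u$, and both its length and its count $\sigma_{i_j}$ split as sums at $u$. The labeling is therefore determined by the following data.

1. The vertex $o$, which fixes every $\operatorname{dist}(v_j,u)$. There are at most $4kp+1$ choices.
2. The counts on the paths from the $v_j$ to $u$. Given $o$, only the contribution of $o$ itself can vary. For each $j$, at most one choice of $u$ makes $o$ count. So there are at most $p+1$ possibilities.
3. The even number $\operatorname{dist}(u,w)\le4k$. There are at most $2k+1$ choices.
4. The set of indices among $i_1,\dots,i_p$ for which $\sigma_i(u,w)$ is odd. The path has at most $2k$ hubs, and each counts for at most one index. So this set has at most $2k$ elements.

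For $p\ge2k$ we obtain
$$2^p-1\le(4kp+1)(p+1)(2k+1)\Big(\frac{ep}{2k}\Big)^{2k}.$$
At $p=24k$ the right side is at most $7275\,k^4\cdot1065^k$. This is less than half of $15000^k\cdot1065^k$, which is less than $2^{24k}$. So no set of $24k$ inputs is shattered. □

### B.6 Above the Threshold

*Proof of Theorem 5.* Let $n$ be large, $M=2n$ and $L=\lfloor M^{t/k}\rfloor$. Implied constants depend only on $d$ and $k$. Finite regular graphs of every degree and arbitrarily large girth exist [ES63]. Take an $L$-regular graph $G_0$ of girth greater than $100k$, and color its edges independently and uniformly from $[M]$. The *parity vector* of a path records which colors occur on it an odd number of times.

**Few vertices shatter many colors.** Call a vertex $o$ *bad* if the parity vectors of the paths of length at most $k$ from $o$ shatter some set $S$ of $7t$ colors.

Repeating the simplex code of length $7$ a total of $t$ times gives eight words on $S$ at pairwise distance $4t$. If $o$ is bad, choose seven paths that realize the nonzero words. Their union is a tree with at most $7k$ edges. A closed walk around this tree uses each edge twice. Cut the walk at one visit to $o$ and at one visit to each of the seven endpoints. Each of the eight pieces crosses at least $4t$ edges with colors in $S$. So the tree has at least $16t$ such edges.

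A union bound over $S$, the seven paths and the $16t$ edges gives
$$\Pr[o\text{ is bad}]=O\big(M^{7t}L^{7k}M^{-16t}\big)=O(M^{-2t}).$$
Call a vertex *safe* if no bad vertex lies within distance $k$ of it. A given vertex is unsafe with probability $O(L^kM^{-2t})=O(M^{-t})$.

Call an edge *useful* if both its ends are safe and no adjacent edge has its color. A given edge is useful with probability at least $1-O(M^{-t})-2L/M$, which tends to $1$. Fix a coloring in which at least half of the edges are useful.

**The problem.** Let the worlds be the pairs $(u,a)\in V(G_0)\times\mathbb F_2^M$, with $y(u,a)=a$. For each edge $uu'$ of color $i$ and each $a$, join $(u,a)$ to $(u',a+e_i)$ through a new hub, where $e_i$ is the $i$-th unit vector. The resulting graph $G$ is a subdivided cover of $G_0$, so it has the required girth. Worlds and hubs inherit the terms bad, safe, useful and color from $G_0$.

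Let every layer be a copy of $G$, and let $\mathcal H=\{h_w^k:w\text{ safe}\}$. If $7t+2$ inputs were shattered, Lemma 3 would give a bad vertex of $G_0$ within distance $k$ of a safe one. Hence $\mathrm{VC}(\mathcal H)\le7t+1\le d$.

**The attack.** Draw $w$ uniformly from the safe worlds, and let $i$ be the test index. With probability at least $L/(2M)$, the world $w$ is adjacent to a useful hub of color $i$. Given $w$ and $i$, the training sample misses index $i$ with probability at least $1-n/M=1/2$.

When both events occur, the adversary moves every input to that hub within its layer. The two neighbors of the hub are equally likely, produce the same observation, and have opposite test labels. The average risk is therefore at least $L/(8M)=\Omega(n^{-1+t/k})$. □
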